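# A note on set-semidefinite relaxations: a counterexample and a short proof of a corrected inclusion theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed and Still (J Glob Optim 57:1139–1146, 2013) state that the set-semidefinite relaxation of a quadratic program contains every point of the underlying cone that satisfies all set-semidefinite aggregations of the constraints. We show that this is false as stated. By one nearest-point argument we prove that the inclusion always holds if the relaxed constraints are given an arbitrarily small positive tolerance. The same argument gives the exact inclusion under a closedness condition, which is equivalent to the identity used without justification in the original proof.

**Keywords** Quadratic programs · Set-semidefinite relaxations · Copositive programming · Aggregation

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

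## 1 Introduction

Nonnegative combinations of the constraints of a quadratic program are valid inequalities. Fujie and Kojima [3] and Kojima and Tunçel [4] related the convex ones among them to the semidefinite (SDP) relaxation. For programs over a closed cone $K$, the main result of Ahmed and Still [1, Theorem 2] extends one inclusion of this comparison to the $K$-semidefinite (K-SD) relaxation.

That result cannot be proved as printed, because it fails for two constraints in two variables (Example 1). The proof in [1] writes the dual of an intersection of cones as the sum of the duals, and this sum need not be closed. In this note we give a short proof of a corrected statement (Theorem 1). With any positive tolerance the inclusion needs no extra assumption. With tolerance zero it holds in every instance in which the step just mentioned is valid. For fixed quadratic parts, it holds for all linear and constant terms if and only if a certain cone is closed (Proposition 1).

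The proof works with the vector of constraint values and takes the shortest vector of one closed convex set. It needs no dual of a matrix cone, no formula for the dual of an intersection, and no conic duality theorem.

The ingredients are classical. The nearest-point argument is the one behind Moreau's decomposition [5] and the asymptotic Farkas lemma (see [2]). The matrix we construct is the one in [1, Lemma 1], and we verify its properties directly. The closest short argument known to us is that of Wang and Kılınç-Karzan [7, Lemma 1], who also work with a cone of multipliers. They treat $K=\mathbb R^n$, assume a positive definite aggregation, and invoke strong conic duality. Our examples use the standard nonclosed image of the semidefinite cone [6, Example 1]. We know of no earlier correction of [1, Theorem 2].

## 2 Notation and known results

Let $K\subset\mathbb R^n$ be a nonempty closed cone, not necessarily convex, and let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices with inner product $A\bullet B=\operatorname{tr}(AB)$. Put

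$$\mathcal C_n(K)=\{C\in\mathcal S_n\mid z^TCz\ge0\ \ \forall z\in K\},\qquad 
\mathcal C_n^*(K)=\Big\{\sum_{i=1}^k z_iz_i^T\ \Big|\ k\ge0,\ z_i\in K\Big\}.$$

We take the second formula as a definition. The constraints of the program are $x\in K$ and

$$q_j(x)=\gamma_j+2c_j^Tx+x^TC_jx\le0,\qquad j=1,\dots,m,$$

with $C_j\in\mathcal S_n$. We write $q=(q_1,\dots,q_m)^T$ and

$$Q_j=\begin{pmatrix}\gamma_j&c_j^T\\c_j&C_j\end{pmatrix},\qquad S=\{Q_1,\dots,Q_m\},\qquad Y(x,X)=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.$$

Let $\mathcal Q_{\text{K-SD}}$ be the set of matrices in $\mathcal S_{n+1}$ whose lower right $n\times n$ block lies in $\mathcal C_n(K)$. The elements of $\operatorname{cone}(S)\cap\mathcal Q_{\text{K-SD}}$ are the sums $\sum_j\lambda_jQ_j$ with $\lambda$ in

$$\Lambda=\Big\{\lambda\in\mathbb R^m_+\ \Big|\ \sum_j\lambda_jC_j\in\mathcal C_n(K)\Big\}.$$

We compare the following sets, where $\varepsilon\ge0$:

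$$\begin{aligned}
\mathcal F&=\{x\in K\mid q(x)\le0\},\\
\mathcal A&=\{x\in K\mid \lambda^Tq(x)\le0\ \ \forall\lambda\in\Lambda\},\\
\mathcal R_\varepsilon&=\{x\mid \exists X:\ Y(x,X)\in\mathcal C^*_{n+1}(\mathbb R_+\times K),\ \ Q_j\bullet Y(x,X)\le\varepsilon\ \ \forall j\}.
\end{aligned}$$

In [1] the sets $\mathcal F$, $\mathcal A$ and $\mathcal R_0$ are called $\mathcal F_x^{QP}(S)$, $\mathcal F_x^{QP}(\operatorname{cone}(S)\cap\mathcal Q_{\text{K-SD}})$ and $\mathcal F_x^{\text{K-SD}}(S)$. Theorem 2 of [1] asserts that

$$\operatorname{conv}\mathcal F\subset\operatorname{conv}\mathcal A\subset\mathcal R_0,\tag{1}$$

and its proof uses the following identity between dual cones:

$$(\operatorname{cone}(S)\cap\mathcal Q_{\text{K-SD}})^*=S^*+\mathcal Q_{\text{K-SD}}^*.\tag{2}$$

## 3 K-SD relaxation

We begin by showing that (1) can fail.

**Example 1** Let $K=\mathbb R^2_+$ or $K=\mathbb R^2$, and take

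$$q_1(x)=x_1^2,\qquad q_2(x)=x_2-x_1x_2.$$

If $\lambda_2>0$, the form $\lambda_1z_1^2-\lambda_2z_1z_2$ is negative at $z=(1,t)\in K$ for large $t$. Hence $\Lambda=\mathbb R_+\times\{0\}$ and $\mathcal A=\{x\in K\mid x_1=0\}$.

The relaxed constraints are $X_{11}\le0$ and $x_2\le X_{12}$. As $Y(x,X)$ is positive semidefinite, the first forces $X_{11}=X_{12}=0$, and the second then gives $x_2\le0$. Thus $(0,1)$ belongs to $\mathcal A$ but not even to the closure of $\mathcal R_0$. The program is feasible, since $0\in\mathcal F$.

To state the correction, put $a(z)=(z^TC_1z,\dots,z^TC_mz)^T$ and

$$D=\Big\{s+\sum_{i=1}^k a(z_i)\ \Big|\ s\in\mathbb R^m_+,\ k\ge0,\ z_i\in K\Big\}.$$

This is a convex cone in $\mathbb R^m$. Since $\lambda^Ta(z)=z^T(\sum_j\lambda_jC_j)z$, the definition of $\Lambda$ says that

$$\lambda\in\Lambda\iff\lambda^Td\ge0\quad\text{for all } d\in D.\tag{3}$$

The subspace $V=\{(Q_j\bullet Z)_{j=1}^m\mid Z\in\mathcal S_{n+1}\}$ contains $q(x)$ for every $x$, because $q_j(x)=Q_j\bullet Y(x,xx^T)$. Our closedness condition is

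$$V\cap\operatorname{cl}D\subset D.\tag{C}$$

It holds in particular when $D$ is closed. The Appendix shows that (C) is equivalent to (2) and lists common cases in which $D$ is closed.

**Theorem 1** *For every $\varepsilon>0$,*

$$\operatorname{conv}\mathcal F\subset\operatorname{conv}\mathcal A\subset\mathcal R_\varepsilon .$$

*If (C) holds, this is also true for $\varepsilon=0$, that is, (1) holds.*

*Proof* We have $\mathcal F\subset\mathcal A$ because $\Lambda\subset\mathbb R^m_+$. The set $\mathcal R_\varepsilon$ is convex, being a projection of a convex set. So it suffices to show that each $x\in\mathcal A$ lies in $\mathcal R_\varepsilon$.

Let $\lambda$ be the shortest vector of the closed convex set $U=q(x)+\operatorname{cl}D$. For $u\in U$ the function $\|\lambda+t(u-\lambda)\|^2$ on $[0,1]$ is smallest at $t=0$, so

$$\lambda^T(u-\lambda)\ge0 .$$

Taking $u=\lambda+d$ with $d\in D$ gives $\lambda\in\Lambda$ by (3). Taking $u=q(x)$ then gives $\|\lambda\|^2\le\lambda^Tq(x)\le0$, since $x\in\mathcal A$. Hence $\lambda=0$, which means $-q(x)\in\operatorname{cl}D$.

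For $\varepsilon>0$ there is therefore some $d=s+\sum_ia(z_i)\in D$ with $q_j(x)+d_j\le\varepsilon$ for all $j$. Under (C) we may take $d=-q(x)$ and $\varepsilon=0$. The matrix

$$Y=\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^T+\sum_i\begin{pmatrix}0\\z_i\end{pmatrix}\begin{pmatrix}0\\z_i\end{pmatrix}^T$$

has the form $Y(x,X)$, lies in $\mathcal C^*_{n+1}(\mathbb R_+\times K)$ by definition, and satisfies $Q_j\bullet Y=q_j(x)+d_j-s_j\le\varepsilon$. Thus $x\in\mathcal R_\varepsilon$. □

The next result shows that no weaker condition on $K$ and the quadratic parts than closedness of $D$ can guarantee (1).

**Proposition 1** *Fix $K$ and $C_1,\dots,C_m$. Then (1) holds for all choices of the $c_j$ and $\gamma_j$ if and only if $D$ is closed.*

*Proof* The cone $D$ does not depend on the $c_j$ and $\gamma_j$, so sufficiency follows from Theorem 1. Conversely, let $v\in\operatorname{cl}D\setminus D$ and choose $c_j=0$, $\gamma_j=-v_j$. By (3), $\lambda^Tq(0)=-\lambda^Tv\le0$ for all $\lambda\in\Lambda$, so $0\in\mathcal A$.

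If $Y(x,X)$ were feasible for the relaxation, we would have $X=\sum_iz_iz_i^T$ with $z_i\in K$, and $C_j\bullet X\le v_j$ for all $j$. This says $\sum_ia(z_i)\le v$ and gives $v\in D$, a contradiction. So $\mathcal R_0$ is empty and (1) fails. □

Under strict feasibility the tolerance can be exchanged for a closure. This is the K-SD analogue of the SDP result of [3].

**Corollary 1** *Suppose that some $\bar Y=Y(\bar x,\bar X)\in\mathcal C^*_{n+1}(\mathbb R_+\times K)$ satisfies $Q_j\bullet\bar Y<0$ for all $j$. Then $\operatorname{conv}\mathcal A\subset\operatorname{cl}\mathcal R_0$.*

*Proof* Choose $\delta>0$ with $Q_j\bullet\bar Y\le-\delta$ for all $j$. Let $x\in\operatorname{conv}\mathcal A$ and $0<t<1$. Theorem 1 provides $Y=Y(x,X)\in\mathcal C^*_{n+1}(\mathbb R_+\times K)$ with $Q_j\bullet Y\le t\delta$ for all $j$. Then $(1-t)Y+t\bar Y$ is feasible for the relaxation, so $(1-t)x+t\bar x\in\mathcal R_0$. Now let $t\to0$. □

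**Example 2** The closure in Corollary 1 cannot be dropped. With $K$ as in Example 1, take $q_1(x)=x_1^2-x_1$ and $q_2(x)=1-x_1x_2$. Both are negative at $\bar x=(1/2,4)$, so the corollary applies with $\bar X=\bar x\bar x^T$. The cone $\Lambda$ is the same as before, and so $(0,1)\in\mathcal A$. At this point the relaxation requires $X_{11}\le0$ and $X_{12}\ge1$, which is impossible for a positive semidefinite $X$.

**Remark 1** For $K=\mathbb R^n$ the comparison becomes an equality. If $x\in\mathcal R_\varepsilon$ with matrix $Y(x,X)$, then $X-xx^T$ is positive semidefinite, and so

$$\lambda^Tq(x)\le\sum_j\lambda_j\,Q_j\bullet Y(x,X)\le\varepsilon\sum_j\lambda_j\qquad\text{for all }\lambda\in\Lambda .$$

Together with Theorem 1 this gives $\mathcal A=\bigcap_{\varepsilon>0}\mathcal R_\varepsilon$, and $\mathcal A=\mathcal R_0$ under (C). By Example 1, the SDP equality in the form quoted in [1, Theorem 1] also needs a hypothesis. We make no claim here about its formulation in [4].

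## Appendix

The two lemmas below describe the scope of condition (C). Neither is used in the proof of Theorem 1.

**Lemma 1** *Condition (C) is equivalent to the identity (2).*

*Proof* Let $L(Z)=(Q_j\bullet Z)_{j=1}^m$, so that $V$ is the range of $L$. A matrix $Z$ belongs to the left side of (2) exactly when $\lambda^TL(Z)\ge0$ for all $\lambda\in\Lambda$. By (3) and the bipolar theorem, this means $L(Z)\in\operatorname{cl}D$.

For the right side, we have $S^*=L^{-1}(\mathbb R^m_+)$, and $\mathcal Q^*_{\text{K-SD}}$ consists of the matrices $\left(\begin{smallmatrix}0&0\\0&H\end{smallmatrix}\right)$ with $H\in\mathcal C_n^*(K)$ [1, Eq. (1)]. The images of these matrices under $L$ are the sums $\sum_ia(z_i)$ with $z_i\in K$. Hence $Z\in S^*+\mathcal Q^*_{\text{K-SD}}$ exactly when $L(Z)\in D$.

So (2) reads $L^{-1}(\operatorname{cl}D)=L^{-1}(D)$, which is (C). □

**Lemma 2** *The cone $D$ is closed, and hence (1) holds, in each of the following cases:*

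1. *$m=1$;*
2. *$C_j\in\mathcal C_n(K)$ for all $j$;*
3. *all $C_j$ are diagonal, and $K=\mathbb R^n$ or $K=\mathbb R^n_+$;*
4. *some $\mu\in\mathbb R^m_+$ satisfies $z^T(\sum_j\mu_jC_j)z>0$ for all $z\in K\setminus\{0\}$, as happens when one constraint defines a ball.*

*Proof* In case 1, $D$ is $\mathbb R_+$ or $\mathbb R$. In case 2, $D=\mathbb R^m_+$. In case 3, $a(z)=\sum_lz_l^2\,a(e_l)$ with the unit vectors $e_l\in K$, so $D$ is finitely generated.

In case 4 we may assume $K\ne\{0\}$, since otherwise case 2 applies. The set $B=\operatorname{conv}\{a(z)\mid z\in K,\ \|z\|=1\}$ is compact, $\mu^Tb\ge\delta$ on $B$ for some $\delta>0$, and $D=\mathbb R^m_++\mathbb R_+B$. Let $d_k=s_k+t_kb_k\to d$ with $s_k\ge0$, $t_k\ge0$ and $b_k\in B$. Since $\delta t_k\le\mu^Td_k$, the $t_k$ are bounded. Along a subsequence, $t_k\to t\ge0$ and $b_k\to b\in B$. Then $d-tb=\lim s_k\ge0$, so $d\in D$. □
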